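\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Sharp and Deterministic Measurement Bounds\\ for Forest Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the exact number of measurements needed for forest-sparse data, whose $T$ channels of length $N$ are supported on one rooted subtree with $k$ nodes. Chen, Li and Huang proved that $\mathcal{O}(Tk+\log(N/k))$ random measurements give the restricted isometry property on such data. Let $\delta$ be the isometry constant and $\kappa(\delta)=(1+\sqrt{1-\delta^2})^2/\delta^2$. We construct, in deterministic polynomial time, a matrix with this property and at most $(\kappa(\delta)+\varepsilon)Tk$ rows, once $T$ exceeds a threshold of order $\exp\exp(\mathrm{poly}(\log\log k))$. This matches Gaussian matrices including the leading constant, while the best earlier explicit bound is $Tk^{3/2+o(1)}$. We also prove that every matrix needs $(\kappa(\delta)-o(1))Tk$ rows when $T\le k/\log^5k$ and $N\ge k^3$. In that range, this determines the optimal number of measurements as $T\to\infty$.
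\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{ompressive} sensing acquires structured data through a few linear measurements. Recovery is stable when the measurement matrix has the restricted isometry property (RIP) \cite{CT}. For each data model, one would like to know how many rows the RIP requires and how to write down a matrix with that many rows.

\subsection{Forest Sparsity and Random Matrices}

Chen, Li and Huang \cite{CLH} introduced forest sparsity for multi-channel images whose wavelet coefficients share one tree-shaped support. Their main theorem gives the RIP for a sub-Gaussian matrix with $\mathcal{O}(Tk+\log(N/k))$ rows. Counting subtrees as in \cite{BCDH} removes the logarithm, and numerical constants for Gaussian matrices on a single tree are given in \cite{CaTh}. Random block-diagonal matrices are analyzed in \cite{CLH,EYRW,KBM}. The order $Tk$ is optimal, since one support carries $Tk$ coefficients. These results leave open whether a designed matrix can have a better constant, and whether randomness is needed.

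\subsection{Deterministic Matrices}

Coherence-based constructions need at least of order $k^2$ rows per channel \cite{DeV}, and block coherence has the same limitation \cite{CTX}. Bourgain et al. \cite{BDFKK} first lowered the exponent. K\"ummerle and Mixon \cite{KM} recently reached $k^{3/2+o(1)}$ rows, for $N$ slightly larger than the number of rows. Applied to each channel, their matrix gives $Tk^{3/2+o(1)}$ measurements. We know of no better published bound for explicit matrices on forest-sparse data.

\subsection{Sharp Bounds}

We prove two results with the same constant $\kappa(\delta)$. For sufficiently many channels, an explicit matrix has the RIP with $(\kappa(\delta)+\varepsilon)Tk$ rows. For up to $k/\log^5k$ channels, no matrix has the RIP with asymptotically fewer rows.

Several ideas come from earlier work. Uncertainty relations were combined with extractors by Indyk \cite{Ind} and by Fawzi, Hayden and Sen \cite{FHS}. The decorrelation of quantum expanders from smaller matrices goes back to Pisier \cite{Pis}. Matrix sampling with few random bits is studied in \cite{XZ}. Our last stage imitates a Wishart process \cite{Bru} and uses moving barriers in the spirit of Batson, Spielman and Srivastava \cite{BSS}. The lower bound starts from the leave-one-out resolvent method \cite{BS}.

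\subsection{Paper Organization}

Section \ref{sec:rel} collects definitions and known results. Section \ref{sec:main} states the new bounds. Section \ref{sec:alg} describes the construction, Section \ref{sec:app} gives applications, and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Background and Related Work}\label{sec:rel}

Logarithms are to base 2. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the Schatten norms, and $\ntr$ for the trace divided by the dimension. An operator on one tensor factor acts as the identity on the others. A \emph{contraction} has norm at most 1. An object is \emph{explicit} if a deterministic algorithm computes it in time polynomial in its size and in the number of bits of precision.

Index the coordinates by a complete binary tree or quadtree with $N$ nodes, and let $\Phi$ be a given orthogonal basis.

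\hd{Definition 1:} \emph{$\mathcal{F}_{T,k}$ is the set of $[x_1;\dots;x_T]\in\mathbb{R}^{TN}$ such that all $\Phi x_i$ are supported on one rooted subtree with $k$ nodes.}

\hd{Definition 2:} \emph{A matrix $A$ is a $\delta$-isometry on a set if $(1-\delta)\|x\|^2\le\|Ax\|^2\le(1+\delta)\|x\|^2$ on that set. It has the $\mathcal{F}_{T,k}$-RIP with constant $\delta$ if it is a $\delta$-isometry on $\mathcal{F}_{T,k}$.}

\hd{Theorem 1} \cite[Theorem 3]{CLH}: \emph{For fixed $\delta$, a sub-Gaussian matrix with $\mathcal{O}(Tk+\log(N/k)+t)$ rows has the $\mathcal{F}_{T,k}$-RIP with probability at least $1-e^{-t}$.}

\medskip
For $0<\delta<1$, put
\[
\kappa(\delta)=\Big(\frac{1+\sqrt{1-\delta^2}}{\delta}\Big)^2 .
\]
This is the solution $\alpha>1$ of $2\sqrt\alpha/(1+\alpha)=\delta$. There are at most $(4e)^k$ rooted subtrees with $k$ nodes. A union bound over the singular value estimate of \cite[Theorem II.13]{DS} therefore gives the following standard refinement.

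\hd{Theorem 2:} \emph{A suitably scaled Gaussian matrix with $m$ rows has the $\mathcal{F}_{T,k}$-RIP with constant $\delta$, with probability at least $1-2e^{-t}$, if}
\[
m\ge\kappa(\delta)\big(\sqrt{Tk}+\sqrt{2k\ln(4e)+2t}\,\big)^2 .
\]

Thus $(\kappa(\delta)+o(1))Tk$ Gaussian measurements suffice as $T\to\infty$. The Marchenko--Pastur law \cite{BS}, applied to one support, shows that Gaussian matrices also need this many.

The construction uses five further results.

\hd{Fact 1 (quantum expanders \cite{BST}):} \emph{There is a power of two $D_0$ such that, for each $j\ge1$, there are $D_0^2$ explicit unitaries $O_i$ of size $D_0^{8j}$ with $\|\avg_iO_iXO_i^*\|_2\le\|X\|_2/2$ whenever $\tr X=0$.}

\hd{Fact 2 (extractors \cite{GUV}):} \emph{For $n\ge2h$ and $\theta>0$ there is an explicit $\mathrm{Ext}:\{0,1\}^n\times\{0,1\}^\sigma\to\{0,1\}^h$ with $\sigma=\mathcal{O}(\log(n/\theta))$ and the following property. If $X$ is uniform on at least $2^{2h}$ strings and $Y$ is uniform and independent of $X$, then $\mathrm{Ext}(X,Y)$ is $\theta$-close to uniform in total variation.}

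\hd{Fact 3 (condensers \cite[Corollary 1]{GLZ}):} \emph{Fix $0<c<1$. For all $t,n$ there is an explicit $\mathrm{Cond}:(\{0,1\}^n)^t\to\{0,1\}^{\ell+g}$ with $\ell\ge0.99cnt$, $g=\mathcal{O}_c(n)$, and the following property. If each $X_i$ has min-entropy at least $cn$ given any values of $X_1,\dots,X_{i-1}$, then $\mathrm{Cond}(X_1,\dots,X_t)$ is $2^{-n}$-close to a distribution of min-entropy at least $\ell$.}

\hd{Fact 4 (unitary designs \cite{OSP}):} \emph{For a power of two $d$, there is an explicit list of $d\times d$ unitaries, indexed by $\mathcal{O}(t\log d+\log(1/\theta))$ bits, on which every monomial of degree $(t,t)$ in the entries and their conjugates has mean within $\theta$ of its Haar mean.}

\hd{Fact 5:} \emph{Let $t$ be even. Let $X_i$ be $t$-wise independent centered Hermitian $n\times n$ matrices with $X_i^2\preceq B_i$, where the $B_i$ are fixed and $\|\sum B_i\|\le v$. Then}
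\[
\mathbb{P}\big(\|\textstyle\sum X_i\|\ge z\big)\le2n^2(4tv/z^2)^{t/2}.
\]
Indeed, under full independence the tail is at most $2ne^{-z^2/8v}$ \cite[Theorem 1.3]{Tro}. Hence $\E\tr(\sum X_i)^t\le2n^2(4tv)^{t/2}$, and this moment depends only on the $t$-wise marginals. A random polynomial of degree below $t$ over a field of size $S$ gives $S$ uniform, $t$-wise independent samples from $t\log S$ bits.

\section{Sharp Bounds for Forest Sparsity}\label{sec:main}

Our main result removes the randomness from Theorems 1 and 2 with no loss in the leading constant.

\hd{Theorem 3:} \emph{There is an absolute constant $C_0$ such that the following holds. For every $\delta\in(0,1)$ and $\varepsilon>0$ there is $C=C(\delta,\varepsilon)$ such that, if $N\ge k\ge4$ and
\begin{equation}\label{eq:T0}
\log\log T\ge C(\log\log k)^{C_0},
\end{equation}
then an explicit real matrix with
\[
m\le(\kappa(\delta)+\varepsilon)\,Tk
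\]
rows has the $\mathcal{F}_{T,k}$-RIP with constant $\delta$. For fixed $\delta$ and $\varepsilon$, it is computed in time polynomial in $T$ and $N$.}

\medskip
The threshold on $T$ does not depend on $N$, and it is eventually below $\exp(k^c)$ for every $c>0$. The allowed running time is therefore far too short for a search over the supports.

The second result is a lower bound for arbitrary matrices.

\hd{Theorem 4:} \emph{For every $\delta\in(0,1)$ and $\varepsilon>0$ there is $k_0$ such that the following holds. If $k\ge k_0$, $N\ge k^3$ and $1\le T\le k/\log^5k$, then every matrix that has the $\mathcal{F}_{T,k}$-RIP with constant $\delta$ has at least $(\kappa(\delta)-\varepsilon)Tk$ rows.}

\hd{Corollary 1:} \emph{If $T\to\infty$, $T\le k/\log^5k$ and $N\ge k^3$, the least number of rows for the $\mathcal{F}_{T,k}$-RIP with constant $\delta$ is $(\kappa(\delta)+o(1))Tk$.}

\medskip
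The corollary combines Theorems 2 and 4. Table \ref{tab} compares the bounds. The ranges of $T$ in Theorems 3 and 4 do not overlap. In the range (\ref{eq:T0}), we show that explicit matrices match Gaussian ones, but we do not show that $\kappa(\delta)$ is optimal among all matrices.

\begin{table}[h]
\caption{Number of rows for the $\mathcal{F}_{T,k}$-RIP with fixed $\delta$}\label{tab}
\centering
\begin{tabular}{lll}
\hline
Matrix & Rows & Range\\
\hline
Sub-Gaussian \cite{CLH} & $\mathcal{O}(Tk+\log(N/k))$ & all\\
Gaussian (Theorem 2) & $(\kappa(\delta)+o(1))Tk$ & $T\to\infty$\\
Explicit \cite{DeV} & $\mathcal{O}(Tk^2\log^2N)$ & all\\
Explicit \cite{KM} & $Tk^{3/2+o(1)}$ & $N=k^{3/2+o(1)}$\\
Explicit (Theorem 3) & $(\kappa(\delta)+\varepsilon)Tk$ & $T$ as in (\ref{eq:T0}), all $N$\\
Any (Theorem 4) & at least $(\kappa(\delta)-o(1))Tk$ & $T\le k/\log^5k$, $N\ge k^3$\\
\hline
\end{tabular}
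\end{table}

\section{Algorithm}\label{sec:alg}

All channels of a forest-sparse signal lie in one $k$-dimensional subspace $V$, so the signal lies in $V\otimes\C^T$. We use the channel index as an auxiliary space on which the unknown support has no effect. The basic tool is the following.

\hd{Definition 3:} \emph{A unitary $U$ on $\C^d\otimes\C^\tau$ is a $(\beta,\epsilon)$-mixer for $\C^d$ if
\[
\|PU^*RUP-\ntr(R)P\|\le\epsilon
\]
for every orthogonal projection $P$ on $\C^d$ with $\ntr P\le\beta$ and every contraction $R$ on $\C^d$.}

\medskip
Taking for $R$ a projection $Q$ gives
\begin{equation}\label{eq:first}
\|QUP\|^2\le\ntr Q+\epsilon .
\end{equation}
Below, all auxiliary dimensions $\tau$ are powers of two.

\hd{Theorem 5:} \emph{Let $d\ge4$ and $b$ be powers of two.}

\emph{(a) If $d\ge b\ge b_0$, where $b_0$ is absolute, there is an explicit $(b^{-656},1/b)$-mixer for $\C^d$ with $\log\tau=\mathcal{O}(\log^4d)$. If also $b\ge\log d$, one can take $\log\tau=\mathcal{O}(\log d\log^2b)$.}

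\emph{(b) For $0<\epsilon\le1/2$ there is an explicit Hermitian $(\epsilon^{\mathcal{O}(1)},\epsilon)$-mixer for $\C^d$ with $\log\log(d\tau)=\mathcal{O}_\epsilon(\log\log d)$.}

\medskip
Repeatedly mixing and discarding coordinates reduces the dimension to a constant multiple of the optimum.

\hd{Theorem 6:} \emph{For $\gamma\in(0,1)$ there is $r$ such that the following holds. For every power of two $n\ge16$ and $k\le n$, there is an explicit $B:\C^n\otimes\C^\tau\to\C^{n'}$, with $n'\le rk\tau$ and $\log\log(n\tau)\le(\log\log n)^{\mathcal{O}(1)}$, that is a $\gamma$-isometry on $V\otimes\C^\tau$ whenever $\dim V\le k$.}

\medskip
The sharp constant comes from adding many small increments, each a corner of a Hermitian mixer. The bulk of the spectrum then follows the Marchenko--Pastur law. The remaining eigenvalues occupy so small a subspace that Definition 3 applies to it, and this keeps them close to the bulk.

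\hd{Theorem 7:} \emph{Fix $r\ge1$, $\gamma\in(0,1)$ and a dyadic rational $\alpha>1$, and put $y_\pm=(\sqrt\alpha\pm1)^2$. For $4\le k\le n\le rk$ there is an explicit $A:\C^n\otimes\C^\tau\to\C^{\alpha k\tau}$, with $\log\log(n\tau)=\mathcal{O}_{r,\gamma,\alpha}(\log\log n)$, such that
\[
(y_--3\gamma)\|x\|^2\le\|Ax\|^2\le(y_++3\gamma)\|x\|^2
\]
for all $x\in V\otimes\C^\tau$ and all $V\subseteq\C^n$ of dimension $k$.}

\medskip
Algorithm 1 assembles these maps. Its parameters are fixed in Appendix A.

\begin{algorithm}[h]
\caption{Deterministic forest measurements}
\begin{algorithmic}[1]
\STATE Apply $\Phi$ to each channel and keep the nodes of depth below $k$.
\STATE Apply an incoherent matrix with $n=\mathcal{O}(k^4)$ rows to each channel.
\STATE Pair the channels as real and imaginary parts, and form groups of $\tau_1\tau_2$ pairs.
\STATE In each group, apply $B\otimes I_{\tau_2}$, with $B$ from Theorem 6.
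\STATE In each group, apply $A/\sqrt{1+\alpha}$, with $A$ from Theorem 7.
\STATE Output the real and imaginary parts.
\end{algorithmic}
\end{algorithm}

\section{Applications}\label{sec:app}

\subsection{Joint Sparsity and Low-rank Data}

The tree is used only in the first step of Algorithm 1. If all nodes are kept, Theorem 3 holds for all jointly $k$-sparse data, with $k+\log N$ in place of $k$ in (\ref{eq:T0}). If the first two steps are omitted, it holds for all $N\times T$ matrices of rank at most $k$, with $N$ in place of $k$ in (\ref{eq:T0}). That matrix has the $\mathcal{F}_{T,k}$-RIP for every basis $\Phi$ at once.

\subsection{Robust Recovery}

Apply Theorem 3 with sparsity $2k$ and observe $Ax+e$, where $x\in\mathcal{F}_{T,k}$. A least-squares fit $\hat x\in\mathcal{F}_{T,k}$ satisfies $\|A(\hat x-x)\|\le2\|e\|$, so $\|\hat x-x\|\le2\|e\|/\sqrt{1-\delta}$. Since $\kappa(\delta)\to1$ as $\delta\to1$, stable recovery is possible from $(2+\varepsilon)Tk$ explicit measurements. For $\delta<\sqrt2-1$, $\ell_{2,1}$ minimization over the kept nodes is also robust \cite{EM}, because the proof gives the RIP on every set of $2k$ kept nodes.

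\section{Conclusion}\label{sec:con}

We have shown that explicit matrices measure forest-sparse data as efficiently as Gaussian matrices when there are enough channels. We have also shown that the Gaussian constant is optimal among all matrices when $1\ll T\le k/\log^5k$ and $N\ge k^3$. The construction is asymptotic, and its constants are too large for experiments. It remains open whether polynomially many channels suffice in Theorem 3, and whether Theorem 4 holds for all $T$.

\appendices

\section{Proof of Theorem 3}

Choose a dyadic rational $\alpha\in(\kappa(\delta),\kappa(\delta)+\varepsilon/2)$. We have $y_\pm/(1+\alpha)=1\pm2\sqrt\alpha/(1+\alpha)$ and $2\sqrt\alpha/(1+\alpha)<\delta$. Hence some $\gamma\in(0,1)$ satisfies
\begin{equation}\label{eq:gamma}
\frac{(1-\gamma)^2(y_--3\gamma)}{1+\alpha}>1-\delta,\qquad
\frac{(1+\gamma)^2(y_++3\gamma)}{1+\alpha}<1+\delta .
\end{equation}

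A rooted subtree with $k$ nodes uses only nodes of depth below $k$, and there are at most $4^k$ of these. Choose a prime $p\in[2k^2/\gamma,4k^2/\gamma]$. Following \cite{DeV}, assign to these nodes distinct polynomials over $\mathbb{F}_p$ of degree below $2k$. Let the columns of $\Psi$ be the normalized indicator vectors of their graphs. The coherence is at most $\gamma/k$, so $\Psi$ is a $\gamma$-isometry on $k$-sparse vectors by Gershgorin's theorem. Pad its $p^2$ rows to a power of two $n$.

After step 2, all channels lie in the span of $k$ columns of $\Psi$. After step 3, each group lies in $V\otimes\C^{\tau_1}\otimes\C^{\tau_2}$, where $V$ is the complex span of these columns. Theorem 6 supplies $\tau_1$ and maps $V\otimes\C^{\tau_1}$ onto a subspace of dimension $k\tau_1$ in $\C^{n'}$, where $n'\le rk\tau_1$. Theorem 7, applied with $k\tau_1$ and $n'$, supplies $\tau_2$. By (\ref{eq:gamma}), the composition is a $\delta$-isometry on $\mathcal{F}_{T,k}$.

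A group of $2\tau_1\tau_2$ real channels produces $2\alpha k\tau_1\tau_2$ real outputs. Padding the last group with zeros gives $m\le\alpha k(T+2\tau_1\tau_2)$. Theorems 6 and 7 give
\[
\log\log(n\tau_1\tau_2)=\mathcal{O}_{\delta,\varepsilon}\big((\log\log k)^{\mathcal{O}(1)}\big).
\]
So (\ref{eq:T0}) ensures both $m\le(\kappa(\delta)+\varepsilon)Tk$ and that all intermediate matrices have size polynomial in $T$ and $N$. \hfill$\square$

\section{Proof of Theorem 4}

We may take $\Phi=I$. Suppose the theorem fails along a sequence with $k\to\infty$.

\emph{Random supports.} Let $h=\mathcal{O}(\log k)$ be the first depth with at least $k^2$ nodes. Put $\ell=\lceil\log^2k\rceil$ and $K=\lfloor k/(\ell+h)\rfloor$. Since $N\ge k^3$, each node at depth $h$ is the root of a connected piece with $\ell$ nodes. These pieces are disjoint, and any $K$ of them lie in a rooted subtree with $k$ nodes. Each piece gives a block of $s=T\ell$ columns, and any $K$ blocks together form a $\delta$-isometry. Put $n=Ks=(1-o(1))Tk$. By assumption, $m\le\alpha n$ for a fixed $\alpha\in(1,\kappa(\delta))$.

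Form $K$ disjoint families of $k$ blocks. Choose $A_i$ uniformly from family $i$, independently for $i=1,\dots,K$. Averaging over the $K$-subsets of one family gives
\begin{equation}\label{eq:mean}
\E A_iA_i^*\preceq(2/K)I .
\end{equation}
Let $M$ be a fixed $m\times s$ matrix with $\|M\|=\mathcal{O}(1)$. The $K$ largest of the $k$ values of $\|M^*A_j\|_2^2$ sum to $\mathcal{O}(s)$, so every other value is $\mathcal{O}(s/K)$. Use $\|\cdot\|_4^4\le\|\cdot\|^2\|\cdot\|_2^2$ for the former and $\|\cdot\|_4\le\|\cdot\|_2$ for the latter. Since $s=o(K)$ and $K=o(k)$,
\begin{equation}\label{eq:flat}
\E\|M^*A_j\|_4^4=\mathcal{O}(s/k+s^2/K^2)=o(s/K).
\end{equation}

\emph{Resolvent equations.} Fix $0<\gamma<1-\delta$, and let $\lambda$ be one of $\lambda_\pm=1\pm(\delta+\gamma)$. Put $S=\sum A_iA_i^*$ and $R=(I-S/\lambda)^{-1}$. Define $R_i$ and $R_{ij}$ by omitting the indicated blocks. All these matrices have norm $\mathcal{O}(1)$.

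Let $G$ be the Gram matrix of the chosen blocks. Then $Q_i=I-A_i^*R_iA_i/\lambda$ is a Schur complement of $I-G/\lambda$. It is positive definite for $\lambda_+$ and negative definite for $\lambda_-$, and $\|Q_i^{\pm1}\|=\mathcal{O}(1)$. The same holds for
\[
X_i=\E[Q_i\mid A_i]=I-A_i^*(\E R_i)A_i/\lambda .
\]
The Woodbury identity and $R=I+RS/\lambda$ give
\begin{equation}\label{eq:wood}
R=R_i+\lambda^{-1}R_iA_iQ_i^{-1}A_i^*R_i,\qquad
R=I+\lambda^{-1}\sum_iR_iA_iQ_i^{-1}A_i^* .
\end{equation}
By (\ref{eq:mean}), the first identity gives $\|\E R-\E R_i\|=\mathcal{O}(1/K)$. Apply the same identity to $R_i-R_{ij}$. The Efron--Stein inequality and (\ref{eq:flat}) then give
\[
\E\|Q_i-X_i\|_2^2\le\mathcal{O}(1)\sum_{j\ne i}\E\|A_i^*R_{ij}A_j\|_4^4=o(s).
\]
Hence $\E\|Q_i^{-1}-X_i^{-1}\|_1=o(s)$.

Put $B=\lambda^{-1}\sum_i\E A_iX_i^{-1}A_i^*$. Since $R_i$ is independent of $(A_i,X_i)$, the second identity in (\ref{eq:wood}) yields $\|(\E R)(I-B)-I\|_1=o(n)$. Define $Y=(\E R)^{-1}$ for $\lambda_+$, and $Y=I-B$ for $\lambda_-$. In both cases $\|Y^{\pm1}\|=\mathcal{O}(1)$, and
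\begin{equation}\label{eq:dyson}
\sum_i\E\|A_i^*Y^{-1}A_i-\lambda(I-X_i)\|_1=o(n),\qquad
\Big\|\sum_i\E A_iX_i^{-1}A_i^*-\lambda(I-Y)\Big\|_1=o(n).
\end{equation}

\emph{The two edges.} Let $(x,u)$ and $(y,v)$ run over orthonormal eigenpairs of $X_i$ and $Y$. Place mass $|\langle v,A_iu\rangle|^2$ at $(x,y)$, sum over $i$, and take expectations. The resulting measure $\mu$ has total mass $cn$, where $c=\E\tr S/n$ does not depend on $\lambda$. Put $a=\alpha^{-1/2}$, so that $a^3m\le an$.

For $\lambda_+$ we have $x,y\in(0,1]$. Test (\ref{eq:dyson}) against $(1+\gamma-X_i)^{-1}$ and $(1+\gamma-Y)^{-1}$ to get
\[
\int\frac{d\mu}{y(1+\gamma-x)}\le\lambda_+n+o(n),\qquad
\int\frac{d\mu}{x(1+\gamma-y)}\le\lambda_+m+o(n).
\]
H\"older's inequality gives
\[
\frac1{y(1+\gamma-x)}+\frac{a^3}{x(1+\gamma-y)}\ge\frac{(1+a)^3}{(x+y)(2+2\gamma-x-y)}\ge\frac{(1+a)^3}{(1+\gamma)^2}.
\]
Integrating, $c(1+a)^2\le(1+\gamma)^2\lambda_++o(1)$.

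For $\lambda_-$ we have $x<0$ and $y\ge1$. In the same way,
\[
\int\frac{d\mu}{y(1+|x|)}=\lambda_-n+o(n),\qquad
\int\frac{d\mu}{|x|(y-1+\gamma)}\le\lambda_-m+o(n).
\]
H\"older's inequality now gives
\[
1\le(1+|x|)(y+\gamma)\Big((1-a)^3+\frac{a^3}{|x|(y-1+\gamma)}\Big).
\]
Divide by the first two factors, use $y+\gamma\le(1+\gamma)y$, and integrate. This yields $c(1-a)^3\ge\lambda_-\big((1+\gamma)^{-1}-a\big)-o(1)$.

Eliminate $c$, let $k\to\infty$, and then let $\gamma\to0$. We obtain $(1+a)^2/(1-a)^2\le(1+\delta)/(1-\delta)$. This says $\alpha\ge\kappa(\delta)$, a contradiction. \hfill$\square$

\section{Proof of Theorem 5}

A \emph{resolution} is a family of mutually orthogonal projections that sum to $I$. We first build resolutions such that no vector is concentrated on rare outcomes in many of them. We then use them to combine unitaries that work for most seeds into one that always works.

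\hd{Lemma 1.} \emph{There is an absolute integer $\nu\ge2$ with the following property. Let $K\ge2$ be a power of two, $D=K^\nu$ and $d\ge1$. There are $K$ explicit resolutions $(E_{a,u})_{u\le D}$, $a\le K$, in dimension $(dK)^{\mathcal{O}(1)}$, such that
\[
\sum_{a,u}H_{a,u}\otimes E_{a,u}\preceq2I
\]
for all projections $H_{a,u}$ on $\C^d$ with $\sum_uH_{a,u}\preceq KI$ for each $a$.}

\emph{Proof.} In Fact 1, take the least available size $\tau\ge2dDK^4$, and form all products of $3\log K$ unitaries. This gives $K^{\nu/2}$ unitaries $O_i$, which defines $\nu$. Their averaging map $\mathcal{E}$ contracts traceless matrices by $K^{-3}$. Index them by a field, regard $a$ as a field element, and put $M_{a,v}=O_{v_0+av_1}$ for $v=(v_0,v_1)$. We claim that, for $a\ne b$ and contractions $Y_v$ of size $dD$,
\begin{equation}\label{eq:decor}
\|\avg_vY_v\otimes M_{a,v}^*M_{b,v}\|\le K^{-2}.
\end{equation}
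View unit vectors $x,x'$ as $\tau\times dD$ matrices, and put $\rho=(xx^*)^{1/2}$ and $\rho'=(x'x'^*)^{1/2}$. For a unitary $O$, H\"older's inequality gives
\[
|\langle x,(Y_v\otimes O)x'\rangle|\le\|\rho O\rho'\|_1\le\|\rho^{1/2}O\rho'^{1/2}\|_2=(\tr\rho O\rho'O^*)^{1/2}.
\]
For uniform $v$, the indices of $M_{a,v}$ and $M_{b,v}$ are independent. So the mean of the last trace is
\[
\tr\mathcal{E}(\rho)\mathcal{E}(\rho')\le\frac{\tr\rho\,\tr\rho'}{\tau}+K^{-6}\le\frac{dD}\tau+K^{-6}\le K^{-4}.
\]
This proves (\ref{eq:decor}).

Let $F$ denote a normalized Hadamard matrix. Put $S_a=(\bigoplus_vM_{a,v})(F\otimes I)$ and $E_{a,u}=S_a(e_ue_u^*\otimes I)S_a^*$. The sum in the lemma is $\sum_aB_aB_a^*$, where $B_a=S_a\bigoplus_uH_{a,u}$. Block row $v$ of $B_a$ is $D^{-1/2}Z_{a,v}\otimes M_{a,v}$, where $Z_{a,v}=[\pm H_{a,u}]_u$ has norm at most $\sqrt K$. By (\ref{eq:decor}), $\|B_a^*B_b\|\le1/K$ for $a\ne b$. Also $\|B_a\|\le1$. So the block matrix $[B_a^*B_b]$ has norm at most 2, and this is the norm of $\sum_aB_aB_a^*$. \hfill$\square$

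\hd{Lemma 2.} \emph{There is an absolute $C_1$ with the following property. Let $J\ge2$ be a power of two and $h\ge\log J$. There are $J$ explicit resolutions $(F_{j,w})_{w\in\{0,1\}^h}$ in dimension $2^{\Theta(h)}$ such that
\[
\sum_{j\le J}\sum_{w\in\mathcal{B}}F_{j,w}\preceq C_1I
\]
for every $\mathcal{B}\subseteq\{0,1\}^h$ of density at most $(hJ)^{-C_1}$.}

\emph{Proof.} Let $K\in[hJ,2hJ)$ be a power of two, and put $K_0=2^{2h}$. Use Fact 3 with $c=1/\nu$ and blocks of $\nu\log K$ bits. Let $g=\mathcal{O}(\log K)$ be its gap bound, which does not depend on the number $t$ of blocks. Use Fact 2 with input length $\nu\log K_0$ and $\theta=2^{-g-3}$. Its seed length is $\sigma=\mathcal{O}(\log K)$, so an absolute constant $t$ makes the output of Cond at least $\sigma$ bits long. Define
\[
f(x_0,\dots,x_t)=\mathrm{Ext}\big(x_0,\ \text{first $\sigma$ bits of }\mathrm{Cond}(x_1,\dots,x_t)\big).
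\]

Let $\mathcal{B}$ have density at most $\theta$. Let $L_0$ consist of the $x_0$ that Ext maps into $\mathcal{B}$ for more than a fraction $2\theta$ of the seeds. Fact 2 gives $|L_0|<K_0$.

Fix $x_0\notin L_0$. Mark $(x_1,\dots,x_t)$ if $f(x)\in\mathcal{B}$. Recursively, mark a shorter prefix if it has at least $K$ marked children. If the empty prefix were marked, choosing a uniform marked child at each step would give a source as in Fact 3 with $f\in\mathcal{B}$ surely. But Fact 3 bounds this probability by $1/2+2^g\cdot2\theta<1$. So the empty prefix is unmarked. Let $L_i(x_0,\dots,x_{i-1})$ be the set of marked children if the prefix is unmarked, and let it be empty in all other cases. Then $|L_i|<K$ for $i\ge1$, and
\begin{equation}\label{eq:lists}
\mathbf{1}[f(x)\in\mathcal{B}]\le\sum_{i=0}^t\mathbf{1}[x_i\in L_i(x_0,\dots,x_{i-1})].
\end{equation}

For $i=0,\dots,t$, take resolutions $E^i_{j,u}$ from Lemma 1. Use the parameter $K_0$ for $i=0$ and $K$ otherwise, and let $d$ be the product of the earlier dimensions. Put $F_{j,w}=\sum_{f(x)=w}\bigotimes_iE^i_{j,x_i}$. Term $i$ of (\ref{eq:lists}) contributes $\sum_{j,u}H_{j,u}\otimes E^i_{j,u}$, where
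\[
H_{j,u}=\sum_{(x_0,\dots,x_{i-1}):\,u\in L_i}\ \bigotimes_{l<i}E^l_{j,x_l}.
\]
These are projections, and $\sum_uH_{j,u}$ is bounded by the list size. By Lemma 1, the total is at most $2(t+1)I$. \hfill$\square$

\hd{Lemma 3.} \emph{Let $d\ge b$ be large powers of two. There are explicit unitaries $U_w$, $w\in\{0,1\}^h$, on $\C^d\otimes\C^S$ with $S\le b^{40}$ and the following property. For each projection $P$ on $\C^d$ with $\ntr P\le b^{-4}$ and each contraction $R$ on $\C^d$,
\[
\|PU_w^*RU_wP-\ntr(R)P\|\le1/b
\]
for all but a fraction $d^{-2C_1}$ of the $w$. Here $h=\mathcal{O}(\log^2d)$, and $h=\mathcal{O}(\log d\log b)$ if $b\ge\log d$.}

\emph{Proof.} It suffices to reach accuracy $1/(2b)$ for Hermitian $R$, with failure probability $d^{-p}$ for a large constant $p$. We may assume $P\neq0$, so $d\ge b^4$.

For the general bound take $S=1$. Let $U$ be Haar distributed and put $X=PU^*(R-\ntr R)UP$. Concentration on the sphere and a $1/4$-net in the range of $P$ give $\mathbb{P}(\|X\|\ge Cb^{-2}+z)\le2e^{-cdz^2}$. For even $t=\Theta(p\log d)$ and large $b$, it follows that $\E\tr X^t\le d(4b)^{-t}$. This trace is a polynomial of degree $(t,t)$ whose coefficients have total modulus $d^{\mathcal{O}(t)}$. Fact 4 reproduces the bound within a factor 2 using $\mathcal{O}(\log^2d)$ bits. Markov's inequality finishes this case.

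Now let $b\ge\log d$. The $d^2$ Hermitian Pauli matrices satisfy $\avg\sigma X\sigma=\ntr(X)I$. We thin this list. While its length $S$ exceeds $b^{40}$, replace it by $S'=2^{\lceil(\log S)/2\rceil}$ samples from it that are $t$-wise independent, with even $t=\Theta(p\log d/\log S)$. Since $16t\le S'^{1/4}$, Fact 5 shows that the average of $\sigma P\sigma$ changes by at most $S'^{-1/4}\le b^{-5}$, except with probability $2d^2S'^{-t/8}\le d^{-p-1}$. The same holds for $R$. There are $\mathcal{O}(\log\log d)$ rounds, each using $\mathcal{O}(\log d)$ bits. For the final list $\sigma_1,\dots,\sigma_S$, both averages are within $b^{-4}$ of their original values.

Draw $\sigma'_1,\dots,\sigma'_S$ from the final list, $t$-wise independently with even $t=\Theta(p\log d)$. This uses $\mathcal{O}(\log d\log b)$ bits. With the Hadamard matrix $F$ acting on $\C^S$, put
\[
U_w=\Big(\bigoplus_j\sigma'_j\Big)F\Big(\bigoplus_j\sigma_j\Big).
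\]
Let $a_j$ be block row $j$ of $F\bigoplus_l\sigma_lP$. Then $\sum a_j^*a_j=P$ and $a_ja_j^*=\avg_l\sigma_lP\sigma_l\preceq2b^{-4}I$. We have
\[
PU_w^*RU_wP=\sum_ja_j^*\sigma'_jR\sigma'_ja_j .
\]
Its mean is within $b^{-4}$ of $\ntr(R)P$. The square of the $j$th centered term is at most $8b^{-4}a_j^*a_j$. Fact 5, with $v=8b^{-4}$ and $z=1/(4b)$, bounds the failure probability by $2d^6(512t/b^2)^{t/2}\le d^{-p-1}$. \hfill$\square$

\medskip
Pad the seeds so that $\log d\le h\le d$. Then Lemma 2 applies to the exceptional sets of Lemma 3 for every $J\le d$. Write $U[j]=\sum_wU_w\otimes F_{j,w}$, which is unitary.

\hd{Proof of part (a).} Put $q=b^{324}$.

\emph{Step 1.} We construct a unitary $W$ with $\|P'WP\|=\mathcal{O}(1/b)$ for all projections $P,P'$ on $\C^d\otimes\C^q$ of normalized trace at most $1/q$.

Use Lemma 3 on this space with parameter $b^4$, so $S\le b^{160}$. For fixed $w$, the range of $U_wP'$ lies in the range of $Q\otimes I_S$ for a projection $Q$ with $\ntr Q\le S^2/q\le b^{-4}$. Call $(w,w')$ bad if $\|P'U_w^*U_{w'}P\|>2b^{-2}$. Lemma 3 with $R=Q$ shows that, for each $w$, the bad $w'$ form a set to which Lemma 2 applies. The same holds with $w$ and $w'$ exchanged.

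Take $J=b^2$ and two copies of the space in Lemma 2, giving unitaries $U[j]$ and $U'[l]$. With the Hadamard matrix $F$ acting on $\C^J$, put
\[
W=\Big(\bigoplus_jU[j]\Big)^*F\Big(\bigoplus_lU'[l]\Big),\qquad
\Pi_{jl}=\sum_{(w,w')\text{ bad}}F_{j,w}\otimes F_{l,w'} .
\]
By Lemma 2, $\sum_l\Pi_{jl}\preceq C_1I$ and $\sum_j\Pi_{jl}\preceq C_1I$. Block $(j,l)$ of $P'WP$ commutes with $\Pi_{jl}$. Its norm is at most $1/b$ on the range of $\Pi_{jl}$ and at most $2b^{-3}$ on the complement. For unit vectors $x,x'$, Cauchy--Schwarz gives
\[
|\langle x,P'WPx'\rangle|\le2b^{-3}J+b^{-1}\sum_{j,l}\|\Pi_{jl}x_j\|\,\|\Pi_{jl}x'_l\|\le(2+C_1)/b .
\]

\emph{Step 2.} Write the space of $W$ as $\mathcal{H}\otimes\C^q$. Apply Lemma 3 on $\mathcal{H}$ with parameter $b^2$, and Lemma 2 with $J=q$. With these new unitaries, put $U=(\bigoplus_{j\le q}U[j])W$.

Let $P$ be a projection on $\C^d$ with $\ntr P\le b^{-656}$, and put $W_j=(I\otimes e_j^*)WP$. Then $\sum W_j^*W_j=P$. Step 1 with $P'=I\otimes e_je_j^*$ gives $\|W_j\|=\mathcal{O}(1/b)$. The projection $P''$ onto the sum of the ranges of the $W_j$ has $\ntr P''\le q^2\ntr P\le b^{-8}$. Let $\mathcal{B}$ be the exceptional set for $P''$ and $R$. We have
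\[
PU^*RUP-\ntr(R)P=\sum_{j,w}W_j^*(U_w^*RU_w-\ntr R)W_j\otimes F_{j,w}.
\]
The terms with $w\notin\mathcal{B}$ have total norm at most $b^{-2}$. The others have total norm at most
\[
2\Big\|\sum_j\sum_{w\in\mathcal{B}}W_j^*W_j\otimes F_{j,w}\Big\|\le2C_1\max_j\|W_j\|^2=\mathcal{O}(b^{-2}).
\]
So $U$ is the required mixer when $b$ is large. Up to constants, each step squares the logarithm of the dimension, or multiplies it by $\log b$ if $b\ge\log d$. This gives the bounds on $\tau$. \hfill$\square$

\hd{Proof of part (b).} A mixer for $\C^d\otimes\C^b$ is also one for $\C^d$, so we may use part (a) without assuming $d\ge b$.

Choose $L=\epsilon^{-\mathcal{O}(1)}$ and a $(1/L,\epsilon/2)$-mixer $U$ for $\C^d\otimes\C^L$. Write its space as $\mathcal{H}_1\otimes\C^L$. Put $\epsilon'=(\epsilon/4L)^2$. For $c=1,\dots,L$, choose a $(\beta',\epsilon')$-mixer $U_c$ for $\mathcal{H}_c$, and call its space $\mathcal{H}_{c+1}$. Here $\beta'=\epsilon^{\mathcal{O}(1)}$ and $\beta'\le\epsilon'$. We show that $Y=(\bigoplus_cU_c)U^*$ and $Y^*$ are both $(\beta'/L,\epsilon)$-mixers for $\C^d$.

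Let $\ntr P\le\beta'/L$. The maps $B_c=(I\otimes e_c^*)U^*P$ satisfy $\sum B_c^*B_c=P$, and their ranges have relative dimension at most $\beta'$. Hence $PY^*RYP=\sum_cB_c^*U_c^*RU_cB_c$ is within $\epsilon'$ of $\ntr(R)P$.

Let $K_{cc'}$ be the blocks of $U^*RU$. The blocks of $PYRY^*P$ are $PU_cK_{cc'}U_{c'}^*P$. Applying the mixer $U$ to the projection $I\otimes e_ce_c^*$ gives $\|K_{cc}-\ntr R\|\le\epsilon/2$. For $c>c'$, the contraction $K_{cc'}U_{c'}^*P$ acts on $\mathcal{H}_c$ and has relative rank at most $\beta'$. By (\ref{eq:first}) for $U_c$, block $(c,c')$ has norm at most $\sqrt{2\epsilon'}$. Taking adjoints handles $c<c'$. The total error is at most $\epsilon/2+L\sqrt{2\epsilon'}\le\epsilon$.

With one more auxiliary factor $\C^2$, put
\[
Z=\begin{bmatrix}0&Y^*\\Y&0\end{bmatrix}.
\]
This is a Hermitian unitary with $ZRZ=\operatorname{diag}(Y^*RY,YRY^*)$, so it is a mixer. We used part (a) $L+1$ times, which gives the size bound. \hfill$\square$

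\section{Proof of Theorem 6}

Round $k$ up to a power of two. At each round we have an ambient dimension $n_i$ and an unknown subspace of dimension at most $k_i$, starting from $n$ and $k$. Put $r_i=n_i/k_i$. Let $b$ be the largest power of two with $b^{1312}\le r_i$. Stop if $b$ is below a large constant $b_1=b_1(\gamma)$.

Otherwise apply the mixer of Theorem 5(a) with parameter $b^2$ and auxiliary dimension $\tau_i$. Keep the first $n_i/b$ coordinates of $\C^{n_i}$, and multiply by $\sqrt b$. Definition 3, with $R$ the projection onto the kept coordinates, shows that this is a $(1/b)$-isometry on the subspace tensored with $\C^{\tau_i}$. Continue with its image, so that $k_{i+1}=k_i\tau_i$ and $r_{i+1}=r_i/b$.

Each value of $b$ occurs at most 1312 times. So the distortions sum to $\mathcal{O}(1/b_1)$, and the composition is a $\gamma$-isometry for large $b_1$. At the end, $r_i<(2b_1)^{1312}$.

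Each round reduces $\log r_i$ by a constant factor, so there are $\mathcal{O}(\log\log n)$ rounds. Put $u_i=\log\log n_i$. While $b^2\ge\log n_i$, a round adds $\mathcal{O}(\log\log n)$ to $u_i$, and hence $u_i=\mathcal{O}((\log\log n)^2)$. When this condition first fails, $\log r_i=\mathcal{O}(u_i)$, so only $\mathcal{O}(\log u_i)$ rounds remain. Each multiplies $u_i$ by at most a constant. The final value is therefore $(\log\log n)^{\mathcal{O}(1)}$. This bounds $\log\log(n\tau)$, because $\tau=\prod\tau_i$ is at most the final $n_i$. \hfill$\square$

\section{Proof of Theorem 7}

Let $M$ be a large integer, depending only on $r,\alpha,\gamma$, and put $\eta=1/M$. In this appendix, constants may depend on $r,\alpha,\gamma$ but not on $M$. The notation $o(1)$ refers to $M\to\infty$ and is uniform in all other variables.

We use Hermitian $(\beta,\eta^2)$-mixers with $\beta=\eta^{\mathcal{O}(1)}\le\eta^2$. After tensoring with a space of constant dimension, we may assume that $k\ge1/\beta$ and that $\alpha k$ is an integer.

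\subsection*{1) Construction and one-step estimates}

Embed the input space $\C^n$ and the output space $\C^{\alpha k}$ as orthogonal coordinate subspaces of $\C^d$, where $d=\mathcal{O}(k)$ is a power of two. Start with $A_0=0$. At each time $t=0,\eta,\dots,1-\eta$, take a Hermitian mixer $Z$ for $\C^d$ tensored with all earlier auxiliary spaces. Let $\Xi$ be $\sqrt{d/k}$ times the corner of $Z$ that maps inputs to outputs, and put
\[
A_{t+\eta}=A_t\otimes I+\sqrt\eta\,\Xi .
\]
The matrix $A=A_1$ is explicit, does not depend on $V$, and satisfies the size bound.

Fix $V$. From now on, restrict $A_t$ and $\Xi$ to $V$ tensored with the auxiliary spaces, and normalize traces on that space. Put $G=G_t=A_t^*A_t$. Then
\[
G_{t+\eta}=G+\sqrt\eta\,\Delta+\eta\,\Xi^*\Xi,\qquad\Delta=A_t^*\Xi+\Xi^*A_t .
\]
For a sign $s$, put $x_t(\lambda)=s(\lambda-y_st)-\gamma t$. We prove by induction that, for both signs,
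\begin{equation}\label{eq:barrier}
x_t(G_t)\preceq2\gamma I .
\end{equation}
This holds at $t=0$, and at $t=1$ it is the theorem. Assume it holds up to the current time. Then $G$, $\Delta$ and $\Xi$ have norm $\mathcal{O}(1)$ up to that time.

Let $P$ be a projection and $R$ an operator on the space of $G$, with $\ntr P\le\beta$. We claim that
\begin{equation}\label{eq:local}
\begin{gathered}
P\Delta P=\mathcal{O}(\eta),\qquad P\Xi^*\Xi P=\alpha P+\mathcal{O}(\eta),\\
P\Delta R\Delta P=P\big(\ntr(R)G+\ntr(GR)\big)P+\mathcal{O}(\eta\|R\|).
\end{gathered}
\end{equation}
Let $Q$ project onto the range of $A_tP$. Since $d\ge2k$, the mixer property of $Z$ applies to $P+Q$. The first estimate follows from (\ref{eq:first}). For the second, test with the projection onto the output space. For the third, expand $\Delta R\Delta$ and test with $R$, $A_tRA_t^*$, $RA_t^*$ and $A_tR$, each extended by zero. The first two tests give the displayed terms. The last two map between orthogonal subspaces and have trace zero.

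Let $\lambda_a$ and $e_a$, $a\le k_t$, be the eigenvalues and rank-one eigenprojections of $G$. Let $\mu_t$ be its empirical spectral distribution. The numbers $w_{ab}=k_t^2\,\ntr(e_a\Delta e_b\Delta)$ are real and symmetric. Taking $P=e_a$ and $R=\sum_b\pm e_b$ in (\ref{eq:local}) gives
\[
\frac1{k_t}\sum_b|w_{ab}-\lambda_a-\lambda_b|=\mathcal{O}(\eta)\quad\text{for every }a .
\]
Together with (\ref{eq:local}) for $P=e_a$, the second-order Taylor formula now gives
\begin{equation}\label{eq:taylor}
\ntr f(G_{t+\eta})-\ntr f(G)=\eta\alpha\!\int\! f'\,d\mu_t+\frac\eta2\iint(\lambda+\lambda')\frac{f'(\lambda)-f'(\lambda')}{\lambda-\lambda'}\,d\mu_t\,d\mu_t+E_f .
\end{equation}
For $f(\lambda)=\lambda^j$ we have $|E_f|\le C^j\eta^{3/2}$. For $f(\lambda)=e^{\pm\theta\lambda}$ with $1\le\theta\le\eta^{-1/2}$, we have $|E_f|\le C\theta^3\eta^{3/2}\,\ntr f(G)$. To see the latter, note that H\"older's inequality bounds the order-$l$ Duhamel term of a perturbation $H$ by $(\theta\|H\|)^l\,\ntr f(G)/l!$, and that the divided difference is at most $\theta^2\max(f(\lambda),f(\lambda'))$.

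\subsection*{2) The bulk of the spectrum}

Let $\nu_t$ be the Marchenko--Pastur law on $I_t=[y_-t,y_+t]$, with $\nu_0$ the point mass at 0. Its moments are $c_jt^j$, where
\[
c_0=1,\qquad c_j=\alpha c_{j-1}+\sum_{a=1}^{j-1}c_ac_{j-1-a}.
\]
By (\ref{eq:taylor}), the moments $m_j$ of $\mu_t$ have increments
\[
\eta j\Big(\alpha m_{j-1}+\sum_{a=1}^{j-1}m_am_{j-1-a}\Big)+\mathcal{O}(C^j\eta^{3/2}).
\]
Let $\epsilon_j$ be the largest value of $|m_i-c_it^i|$ over $i\le j$ and all times so far. Summing the increments gives $\epsilon_j\le C^j(\sqrt\eta+\epsilon_{j-1})$. Hence $\epsilon_j\le C^{j^2}\sqrt\eta$.

Call $\lambda$ \emph{near} if it is within $\gamma/8$ of $I_t$. Integrate the polynomial
\[
\Big(\frac{\lambda-(1+\alpha)t}{2\sqrt\alpha\,t+\gamma/8}\Big)^j,
\]
with $j$ even and of order $(\log M)^{1/3}$. With $\theta=\log^2M$ and $M$ large, we obtain
\begin{equation}\label{eq:near}
\mu_t(\text{not near})\le(1-c)^j+C^{j^2}\sqrt\eta\le\theta^{-2}.
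\end{equation}

Let $\lambda$ lie beyond the edge $y_st$, and put $y=\lambda/t$. Solving the recursion for $c_j$ gives
\[
\alpha+\int\frac{\lambda+\lambda'}{\lambda-\lambda'}\,d\nu_t(\lambda')=y-s\sqrt{(y-y_-)(y-y_+)} .
\]
This is at most $y_+$ for $s=+1$ and at least $y_-$ for $s=-1$. At $t=0$ the left side equals $\alpha+1$, so the same bounds hold. By moment convergence, (\ref{eq:near}) and uniform polynomial approximation,
\begin{equation}\label{eq:drift}
s\alpha-sy_s+\int_{\text{near}}\frac{\lambda+\lambda'}{s(\lambda-\lambda')}\,d\mu_t(\lambda')\le o(1),
\end{equation}
uniformly over $|\lambda|=\mathcal{O}(1)$ with $x_t(\lambda)\ge\gamma/4$.

\subsection*{3) Few eigenvalues approach a barrier}

Fix $s$, and put $f=e^{\theta x_t}$ and $\phi_t=\int f\,d\mu_t$. Call $\lambda$ \emph{far} if $x_t(\lambda)\ge\gamma/4$. Since $\theta^3\sqrt\eta\le1$ for large $M$, formula (\ref{eq:taylor}) and the motion of $x_t$ give
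\[
\frac{\phi_{t+\eta}-\phi_t}{\eta}\le\theta(s\alpha-sy_s-\gamma)\phi_t+\frac\theta2\iint(\lambda+\lambda')\frac{f(\lambda)-f(\lambda')}{s(\lambda-\lambda')}\,d\mu_t\,d\mu_t+C\phi_t .
\]
We split the first two terms into three parts.
\begin{itemize}
\item Points that are not far, and pairs of such points, contribute at most $C\theta^2e^{\theta\gamma/4}$.
\item Pairs in which one point is far and the other is not near contribute at most $C\theta^2\mu_t(\text{not near})\phi_t\le C\phi_t$.
\item If $\lambda$ is far and $\lambda'$ is near, we may drop $-f(\lambda')$, because $\lambda+\lambda'\ge0$ and $s(\lambda-\lambda')>0$. By (\ref{eq:drift}), these pairs in both orders, together with the far part of the first term, contribute at most $\theta(-\gamma+o(1))\int_{\text{far}}f\,d\mu_t\le0$.
\end{itemize}
Since $\phi_0=1$ and $t\le1$, it follows that $\phi_t\le C\theta^2e^{\theta\gamma/4}$. As $\beta$ is a fixed power of $1/M$, for large $M$ we get
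\begin{equation}\label{eq:few}
\mu_t(x_t>\gamma)\le C\theta^2e^{-3\theta\gamma/4}\le\beta .
\end{equation}

\subsection*{4) No eigenvalue crosses a barrier}

Let $P$ be the spectral projection of $G$ for $x_t>\gamma$. By (\ref{eq:few}), the estimates (\ref{eq:local}) apply to $P$. Define $\lambda_*$ by $x_t(\lambda_*)=2\gamma$, and put $\Gamma=s(\lambda_*-G)$. By (\ref{eq:barrier}), $\Gamma\succeq0$. Also $\Gamma\succeq\gamma I$ on the range of $P^\perp$. Put $R=\Gamma^{-1}P^\perp$, with the inverse taken on that range. We must show that
\[
2\gamma-x_{t+\eta}(G_{t+\eta})=\Gamma-s\sqrt\eta\,\Delta-\eta(s\,\Xi^*\Xi-sy_s-\gamma)
\]
is positive semidefinite.

Its $P^\perp$ block is positive definite, with inverse $R+\mathcal{O}(\sqrt\eta)$. By (\ref{eq:local}), the Schur complement on the range of $P$ is
\[
\Gamma-\eta\big(s\alpha-sy_s-\gamma+\ntr(R)G+\ntr(GR)\big)+\mathcal{O}(\eta^{3/2}).
\]
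We have $G\preceq\lambda_*+\Gamma$ and $0\le\ntr R\le1/\gamma$. Moreover, by (\ref{eq:near}),
\[
\lambda_*\ntr R+\ntr(GR)=\int_{\text{near}}\frac{\lambda_*+\lambda'}{s(\lambda_*-\lambda')}\,d\mu_t(\lambda')+o(1).
\]
By (\ref{eq:drift}), the Schur complement is therefore at least $(1-\eta/\gamma)\Gamma+\eta(\gamma-o(1))$. This is positive for large $M$. Hence (\ref{eq:barrier}) holds at time $t+\eta$, which completes the induction. \hfill$\square$

\end{document}
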